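# Federated Learning with Independently Unreliable Clients: A Zipf Law for Local Training on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with unreliable clients, a fixed computing budget must be divided into communication rounds. We determine how to divide it, optimizing over all local training rules and all defenses. We consider $M\ge2$ stateless clients with heterogeneous smooth convex losses, stochastic gradients of bounded variance, and no bound on the dimension. Each upload is replaced by an arbitrary message, independently, with probability $0<p<1/2$. For $p\ge1/M$, we find the minimax error of every collection of round lengths, usable in any order, up to logarithmic factors. It is governed by the products $k\tau_k$, where $\tau_k$ is the $k$-th largest length. For fixed parameters and $T\to\infty$ iterations per client, the best constant or monotone schedule has error $T^{-2/5}$, the best schedule with $s$ distinct lengths has error $T^{-2s/(4s+1)}$, and the Zipf schedule $\tau_k\propto1/k$ attains $T^{-1/2}$, all up to logarithmic factors. Some loss is unavoidable: for every fixed $p>0$, no protocol has worst-case error $O(T^{-1/2})$. The lower bounds need only non-colluding clients that occasionally train on a poisoned batch. The upper bounds use no validation data.

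## I. Introduction

Federated learning alternates between training on client devices and aggregation at a server [1]. The number $\tau$ of local iterations per round is one of its main design parameters, and several methods tune it during training [2], [3]. The choice is harder when any device may occasionally upload a corrupted model.

Ma *et al.* [4] studied this situation. In their model, every client scales and perturbs its upload with a fixed probability in each round. They derived an upper bound for undefended federated averaging and argued that a budget of $T$ iterations has an optimal $\tau$. Separately, they designed a detector that examines successive uploads. Their work leaves two questions open. Does the trade-off in $\tau$ persist under the best possible defense? If so, what is the best use of the budget?

Some upper bounds are known. Robust aggregation with a fixed batch size converges to a neighborhood of the optimum [5]. For identically distributed clients, random batch sizes recover the rate $T^{-1/2}$ up to logarithms [6]. To our knowledge, no previous result determines which schedules are *necessary*.

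The difficulty is that independent faults are a weak adversary. Standard lower bounds in optimization hide a direction from the algorithm. An independent fault cannot do this, because a client that discovers the direction reports it with probability $1-p$. We use a different construction, in which each new subspace is visible but progress through it requires a short key. Occasional poisoned batches make all short rounds independent of that key.

In the smooth convex model of Sections II–IV, our contributions are as follows.

- For $p\ge1/M$, we characterize the minimax error of every collection of round lengths up to logarithmic factors (Theorem 1).
- We show that any fixed $p>0$ rules out the rate $O(T^{-1/2})$, even with adaptively chosen lengths (Theorem 2).
- We show that the best constant length is of order $T^{4/5}$ when $p\ge1/M$. Constant schedules, monotone schedules, and schedules with a fixed number of distinct lengths are all polynomially suboptimal (Propositions 1–3).
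- We design an accelerated defense that attains the upper bounds with no error floor from data heterogeneity.

Sections II and III describe the learning problem and the adversary. Section IV states the bounds, and Section V gives the defense. Section VI discusses earlier work, and Section VII concludes. Proofs are in the appendices, and Table I lists the notation.

**Table I. Main notation**

| Notation | Description |
|---|---|
| $M$, $p$ | Number of clients and probability of an unreliable upload |
| $\tilde p$ | $\max\{p,1/M\}$ |
| $\beta$, $\Theta$, $\sigma^2$ | Smoothness, model radius and gradient variance |
| $T$, $K$ | Total iterations per client and number of rounds |
| $\tau_k$ | Length of the $k$-th longest round |

## II. Preliminaries for Federated Learning

There are $M\ge2$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. The server minimizes
$$F(w)=\frac1M\sum_{i=1}^M F_i(w)\quad\text{over}\quad\mathcal W=\{w:\|w\|\le\Theta\}.$$
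Let $w^*$ be a minimizer and $F^*=F(w^*)$. In one *local iteration*, client $i$ chooses $w\in\mathcal W$ and observes a stochastic gradient $g_i(w;\zeta)$. The sample $\zeta$ is drawn afresh from a fixed distribution and is not otherwise observed.

A *protocol* works in rounds. In each round, the server chooses a length $\tau\ge1$ and sends each client an arbitrary instruction. Each client performs at most $\tau$ adaptive local iterations and uploads an arbitrary message. Finally, the server outputs $\hat w\in\mathcal W$. Randomization, message size and server memory are unrestricted, and the parameters $M,p,\beta,\Theta,\sigma$ are known.

As in federated averaging, clients are *stateless*: they retain no private information between rounds. The server may send back anything they have uploaded.

A *schedule* is a list $\boldsymbol\tau=(\tau_1\ge\dots\ge\tau_K)$ of positive integers with sum $T$. A protocol follows it if it uses each entry at most once, in any adaptively chosen order.

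## III. System Models

### A. Adversary Model

In every round, each client is unreliable with probability $p$, where $0<p\le p_0<1/2$. This event is independent of the past, of the other clients, and of the round's samples. The server does not observe it.

An unreliable upload is replaced by an arbitrary message. The adversary may know the losses and the entire run so far, but not future randomness.

The upper bounds therefore cover the uploads $\alpha w+n$ of [4]. The lower bounds use a different attack. An unreliable client follows its instruction, but draws its batch from a poisoned distribution that depends on the run only through the current round length.

### B. Performance Measure

The *minimax error* of a class of protocols is the infimum of all $\varepsilon$ with the following property. In every dimension, some protocol in the class satisfies
$$\Pr\{F(\hat w)-F^*\le\varepsilon\}\ge2/3$$
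for every adversary and every instance satisfying Assumption 1 below.

We write $\mathcal E(\boldsymbol\tau)$ for the protocols that follow $\boldsymbol\tau$. We write $\mathcal E(T)$ for all protocols whose adaptively chosen lengths sum to at most $T$.

## IV. Convergence Analysis

**Assumption 1.** For given $\beta,\Theta,\sigma>0$ and every client $i$:

1. $F_i$ is convex and $\beta$-smooth on $\mathbb R^d$;
2. $F_i$ has a global minimizer in $\mathcal W$;
3. $\mathbb E g_i(w;\zeta)=\nabla F_i(w)$ and $\mathbb E\|g_i(w;\zeta)-\nabla F_i(w)\|^2\le\sigma^2$ on $\mathcal W$.

All results use this assumption and the model above. The letter $c$ denotes positive absolute constants, and $C$ denotes constants depending only on $p_0$. Their values may change between occurrences.

### A. Minimax Convergence Bounds

For a schedule $\boldsymbol\tau$, define
$$\lambda_k(p)=\min\left\{\frac{\beta\Theta^2}{k^2},\ \sigma\Theta\sqrt{\frac{p}{k\tau_k}}\right\}\quad(k\le K),\qquad\lambda_k(p)=\frac{\beta\Theta^2}{k^2}\quad(k>K).$$

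**Theorem 1.** *Every schedule satisfies*
$$\frac{c\,\max_k\lambda_k(p)}{\sqrt{\ln(MT)}}\ \le\ \mathcal E(\boldsymbol\tau)\ \le\ C\Big(\sum_{k\ge1}\frac{\lambda_k(\tilde p)^2}{k}\Big)^{1/2}\ \le\ C\sqrt{\ln(2K)}\,\max_k\lambda_k(\tilde p).\tag{1}$$
*In particular, if $p\ge1/M$, then $\mathcal E(\boldsymbol\tau)$ equals $\max_k\lambda_k(p)$ up to logarithmic factors.*

*Proof:* See Appendices A and B. ∎

Thus, for $p\ge1/M$ and up to logarithmic factors, accuracy $\varepsilon$ is attainable exactly when
$$\tau_k\gtrsim\frac{p\sigma^2\Theta^2}{k\varepsilon^2}\qquad\text{for every }k\lesssim\sqrt{\beta\Theta^2/\varepsilon}.$$
This inverse dependence on rank is the Zipf law of the title.

**Theorem 2.** *Fix $M,p,\beta,\Theta,\sigma$. For all sufficiently large $T$,*
$$c\,\sigma\Theta\sqrt{\frac{\ln T}{MT\ln\ln T}}\ \le\ \mathcal E(T)\ \le\ C\sigma\Theta\sqrt{\frac{\tilde p}{T}}\,\ln T.$$
*The upper bound is attained with $K=\lceil T^{1/4}\rceil$ and $\tau_k=\lfloor T/(k(1+\ln K))\rfloor$.*

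*Proof:* See Appendix C. ∎

With reliable clients, accelerated stochastic gradient descent attains $O(\sigma\Theta/\sqrt{MT})$ for large $T$ [7]. Theorem 2 shows that every positive fault probability costs an unbounded factor.

### B. Discussions on the Convergence Bounds

We first consider the constant schedules studied in [4].

**Proposition 1.** *If $p\ge1/M$ and all $K$ rounds have length $\tau$, then, up to factors depending only on $p_0$,*
$$\mathcal E(\boldsymbol\tau)\asymp\frac{\beta\Theta^2}{K^2}+\min\left\{\beta\Theta^2,\ \sigma\Theta\sqrt{p/\tau}\right\}.$$

*Proof:* See Appendix C. ∎

For large $T$, balancing the two terms subject to $K\tau\le T$ gives
$$\tau^*\asymp\Big(\frac{p\sigma^2}{\beta^2\Theta^2}\Big)^{1/5}T^{4/5},$$
with error of order $T^{-2/5}$. The trade-off in $\tau$ therefore survives every defense. The optimal length increases with $p$, as it does in the experiments of [4].

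One might instead lengthen or shorten the rounds as training proceeds. This does not improve the exponent.

**Proposition 2.** *Fix $M,p,\beta,\Theta,\sigma$. Consider protocols with budget $T$ whose lengths, possibly chosen adaptively, are nondecreasing or nonincreasing in time. Their minimax error is $\Omega((T\ln T)^{-2/5})$ and $O(T^{-2/5})$.*

*Proof:* See Appendix C. ∎

Interleaving different lengths does improve it, and each additional length helps.

**Proposition 3.** *Fix the same parameters and an integer $s\ge1$. Consider protocols with budget $T$ that use at most $s$ distinct lengths, possibly chosen adaptively. Their minimax error is $\Omega((T\ln T)^{-2s/(4s+1)})$ and $O(T^{-2s/(4s+1)})$.*

*Proof:* See Appendix C. ∎

In the hard instances for Theorem 2 and Propositions 2 and 3, all gradients $\nabla F_i$ tend uniformly to zero as $T\to\infty$. These lower bounds therefore persist under any fixed positive bounds on the Lipschitz constant and the gradient divergence, as assumed in [4].

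## V. Defensive Mechanism Design

Clients only upload the average of $\tau$ stochastic gradients at the broadcast model. The server compares each upload with that client's history. It occasionally repeats a measurement with longer rounds to correct the bias of the shorter ones. Below, $\operatorname{avg}$ denotes an average over clients.

**Probes.** Put $\bar p=\min\{\tilde p,2^{-10}\}$ and $\delta_k=C_0\sigma\sqrt{\tilde p/\tau_k}$, with $\delta_k=\infty$ for $k>K$. A *probe of accuracy $a$* at $w$ uses rounds with $\delta_k\le a$ and produces a vector $Y_i$ for each client.

- If $\tilde p\le2^{-10}$, it uses one round, and $Y_i$ is the upload.
- Otherwise, it uses $r_0$ rounds. Then $Y_i$ is any upload of client $i$ within distance $2a/3$ of more than half of its uploads, or zero if none exists.

The constants $C_0\ge1$ and $r_0$ depend only on $p_0$.

**Tracking.** The server stores an estimate $h_i$ and a slack $v_i\ge0$ for each client. The routine $\mathrm{Track}(w,a)$ repeatedly probes at $w$. After each probe it sets $R_i=a/\bar p+v_i$ and updates
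$$(h_i,v_i)\leftarrow\begin{cases}(Y_i,\ v_i/2),&\|Y_i-h_i\|\le R_i\quad\text{(accept)},\\(h_i,\ v_i+R_i),&\text{otherwise (reject)}.\end{cases}$$
It returns $\operatorname{avg}h_i$ as soon as it has made at least 16 probes and $\operatorname{avg}v_i\le2560a$. A rejection doubles the acceptance radius, so a true change in a gradient is eventually accepted.

**Parameters.** Let $H\ge6$ be a large integer and $c_0>0$ a small constant, both depending only on $p_0$. Set
$$\Phi^2=\sum_{k\ge1}\frac{\min\{\beta\Theta k^{-3/2},\delta_k\}^2}{k^2},\qquad e=H^2\Phi.$$
If $e>\beta\Theta$, output zero. Otherwise, set
$$N=\big\lfloor\sqrt{\beta\Theta/e}\big\rfloor,\quad L=\lfloor\log_4N\rfloor,\quad a_l=2^{-l}e\sqrt N,\quad\eta=\frac{c_0\Theta}{eN^2},$$
$$K_l=\#\{k:\delta_k\le a_l\},\qquad\pi_0=1,\qquad\pi_l=\min\Big\{\frac{\pi_{l-1}}2,\frac{6K_l}{HN}\Big\}\quad(1\le l\le L).$$
Give level $l$ a pool of $\lfloor HN\pi_l/12\rfloor$ rounds. The longest rounds go to level $L$, the next longest to level $L-1$, and so on. Let $\Pi$ be the projection onto $\mathcal W$.

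**Algorithm 1: Multi-scale aggregation at the server**

1. Set $z_0=w_0=g_0=0$ and $(h_i,v_i)=(0,0)$ for all $i$.
2. For $t=1,\dots,N$:
   - Set $x_t=\Pi(z_{t-1}-\eta t g_{t-1})$ and $w_t=\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}x_t$.
   - Set $g_t=\hat g_0=\mathrm{Track}(w_t,a_0)$. Make a temporary copy of the tracking state.
   - For $l=1,\dots,L$, toss a fresh coin and leave this inner loop with probability $1-\pi_l/\pi_{l-1}$. Otherwise, compute $\hat g_l=\mathrm{Track}(w_t,a_l)$ on the copy and add $(\hat g_l-\hat g_{l-1})/\pi_l$ to $g_t$.
   - Set $z_t=\Pi(z_{t-1}-\eta t g_t)$.
3. Return $w_N$. If a round is ever requested from an empty pool, stop and return zero.

## VI. Related Works

### A. Adversarial Models and Lower Bounds

Most work on Byzantine learning fixes the set of faulty clients [8], [9]. Heterogeneous data then causes a permanent error floor [10]. Random faults affecting every client appear in [4] and, with Markov dependence, in [5]. The term $\sigma\Theta\sqrt{p/\tau}$ in Proposition 1 comes from a standard contamination argument; compare [9], [11]. That argument constrains only the longest round, whereas Theorem 1 constrains every rank.

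Robust optimization can also be analyzed through inexact gradient oracles [12]. Oracles with tunable accuracy are studied in [13]–[15]. In particular, Paing and Jacot [15] obtain the optimal total cost when error $\delta$ costs $\delta^{-\gamma}$ with $\gamma>2$. Lower bounds for such oracles do not apply directly here. Those oracles may alter every answer, while our server sees most honest uploads and our clients may train adaptively.

Our construction borrows alternating chains and hidden random directions from [16], [17], local smoothing from [18], and rare informative gradients from [19], [20]. Its one-bit randomization adapts a local privacy mechanism [21]. The new ingredient is the keyed link, which makes these tools work under independent faults.

### B. Defensive Mechanisms

Past uploads are used by DeepSA [4], temporal robust aggregation [5] and centered clipping [22]. Our tracker follows this idea, with an adaptive radius and a stopping rule.

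The closest upper bound is due to Dorfman, Yehya and Levy [6]. They apply randomized multilevel estimation [23] to robust aggregates of identically distributed clients, and note that it tolerates changes of faulty identities between rounds. Their geometric batch sizes already have a Zipf profile. Theorem 1 shows that this profile is necessary, up to logarithms, for heterogeneous clients. It also gives an accelerated bound for every schedule. The outer iteration of Algorithm 1 is the optimistic online-to-batch method of [24], [25].

## VII. Conclusion

For stateless clients with smooth convex losses and independent faults, there is an optimal constant amount of local training, but every constant choice is polynomially suboptimal. Near-optimal training interleaves rounds of many lengths. The logarithmic gap in Theorem 2 remains open. Our lower bounds do not cover a fixed dimension, clients that can reliably store and retransmit results, or attacks restricted to scaling and Gaussian noise.

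## Appendix A: Proof of the Lower Bound in Theorem 1

Fix a budget $T$. Put $b=\lceil\ln(1000T(MT+1))\rceil$ and $m=16b$.

### A. Keyed links

For a key $\theta\in\{\pm m^{-1/2}\}^m$ and $\kappa>0$, define on $\mathbb R\times\mathbb R^m\times\mathbb R$
$$\psi_0(z,y,z')=\max\{0,\ z+\|y\|-2\langle\theta,y\rangle-4\kappa,\ z-z'-10\kappa\}.$$
This function is convex and 4-Lipschitz. A *link* is its Moreau envelope
$$\psi(x)=\min_{x'}\{\psi_0(x')+2\|x-x'\|^2/\kappa\}.$$
By the standard properties of this envelope, $\psi$ is convex, 4-Lipschitz and $(4/\kappa)$-smooth, and $\psi_0-2\kappa\le\psi\le\psi_0$. The minimizing $x'$ is within distance $\kappa$ of $x$, and $\nabla\psi(x)\in\partial\psi_0(x')$. We use three consequences.

- **(L1)** $\psi\ge\max\{0,z-z'-12\kappa\}$ and $\psi(1,\theta,1)=0$.
- **(L2)** Call the link *closed* if $\|(z,y)\|\le\kappa$ and $|z'|\le\kappa$, and *open* otherwise. A closed link has $\psi_0=\psi=0$, so $\nabla\psi=0$.
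- **(L3)** If $\langle\theta,y\rangle\le\|y\|/2$ and $|z'|\le\kappa$, then $\partial\psi/\partial z'=0$.

For (L3), the second entry of the maximum exceeds the third by at least $5\kappa$. Their difference is 4-Lipschitz, so it is still positive at $x'$. Hence $\psi_0$ does not depend on $z'$ near $x'$.

### B. Losses and samples

An instance has $J$ *chains*. Chain $j$ has $n_j$ links, a height $\epsilon_j>0$, a rate $q_j\in(0,1]$, and positive scales $\ell_{j,1},\dots,\ell_{j,n_j}$. Each link is marked *plain* or *noisy*. We require
$$\sum_jn_j\le10T,\qquad8\sum_{j}\sum_{t\le n_j}\ell_{j,t}^2\le\Theta^2,\qquad208\,\epsilon_jn_j\le\beta\ell_{j,t}^2\ \text{ for all links},\tag{2}$$
$$900Jb\,\epsilon_j^2\le\sigma^2q_j\ell_{j,t}^2\quad\text{for all noisy links}.\tag{3}$$

Set $\kappa_j=1/(26n_j)$ and $\ell_{j,n_j+1}=\ell_{j,n_j}$. Draw independent uniform keys $\theta_{j,t}$. For $t\le n_j+1$, draw matrices $V_{j,t}\in\mathbb R^{d\times(m+1)}$ with independent $N(0,1/d)$ entries. Define
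$$(z_{j,t},y_{j,t})=V_{j,t}^\top w/\ell_{j,t},$$
except that $z_{j,1}$ is the constant 1. Client $i$ *owns* the links with $t\equiv i\pmod 2$, and its loss is
$$F_i(w)=\sum_j\epsilon_j\sum_{t\equiv i\ (\mathrm{mod}\ 2)}\psi_{j,t}(z_{j,t},y_{j,t},z_{j,t+1}),$$
where $\psi_{j,t}$ has parameters $\theta_{j,t}$ and $\kappa_j$.

For each chain, a sample contains independent variables $\chi_j\sim\mathrm{Bernoulli}(q_j)$, $\omega_j\sim N(0,I_{m+1})$ and $U_j\sim\mathrm{Unif}[-1,1]$. The stochastic gradient is computed by the chain rule, with at most one change per chain. If the client's last open link in chain $j$ is noisy, its partial gradient $\gamma=\nabla_{(z,y)}\psi$ is replaced by
$$\sqrt{8\pi}\,\frac{\chi_j\,\varsigma\,\omega_j}{q_j},\qquad\varsigma=\operatorname{sign}\Big(U_j+\frac{\|\gamma\|}4\operatorname{sign}\langle\gamma,\omega_j\rangle\Big).\tag{4}$$
Since $\mathbb E[\varsigma\omega_j]=\frac14\sqrt{2/\pi}\,\gamma$, this vector has mean $\gamma$. Its second moment is $8\pi(m+1)/q_j$.

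Let $V$ collect all the matrices. Call it *regular* if the eigenvalues of $V^\top V$ lie in $[1/2,2]$. This holds with probability tending to one as $d\to\infty$. For regular $V$, Assumption 1 holds:

- Links with the same owner use disjoint coordinates. The smoothness is therefore at most $\max_{j,t}8\epsilon_j/(\kappa_j\ell_{j,t}^2)\le\beta$.
- There is a point with all $z_{j,t}=1$, all $y_{j,t}=\theta_{j,t}$ for $t\le n_j$, and squared norm at most $6\sum_j\sum_{t\le n_j}\ell_{j,t}^2\le\Theta^2$. By (L1), it minimizes every $F_i$, and $F^*=0$.
- By (3), each chain contributes variance at most $16\pi(m+1)\epsilon_j^2/(q_j\ell_{j,t}^2)\le\sigma^2/J$.

Condition (2) also gives $\|\nabla F_i\|^2\le32\sum_jn_j\epsilon_j^2/\min_t\ell_{j,t}^2\le\beta\sum_j\epsilon_j$. This justifies the last remark of Section IV.

### C. The attack

Call chain $j$ *jammed* in a round of length $\tau$ if $Jq_j\tau\le p$. Let $P$ be the law of one sample. Obtain $P'$ from $P$ by letting $\chi_j$, in each jammed chain, take the values $0,1,-1$ with probabilities
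$$\frac{1-q_j}{1+q_j},\qquad\frac{q_j}{1+q_j},\qquad\frac{q_j}{1+q_j}.$$
The likelihood ratio of $P^{\otimes\tau}$ to $P'^{\otimes\tau}$ is at most
$$\prod_{j\text{ jammed}}(1+q_j)^\tau\le\exp(p)\le\frac1{1-p}.$$
Hence $(P'^{\otimes\tau}-(1-p)P^{\otimes\tau})/p$ is a probability distribution. An unreliable client runs its instruction on a batch drawn from it.

After averaging over the unobserved faults, every client runs on independent samples from $P'$. In a jammed chain, $\chi_j$ is symmetric and independent of $(\varsigma,\omega_j)$. Deleting $\varsigma$ from (4) in jammed chains therefore leaves the law of the run unchanged. We do so from now on.

### D. Progress along a chain

Clients do not interact within a round, so we may process the odd clients first and the even clients second. Call these the two *halves* of the round.

For the analysis, each chain has a *frontier*, initially its first link. A *leak* is a sample with $\chi_j=1$ used by an owner of the frontier while the chain is not jammed. The frontier advances by one link as follows.

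- A plain frontier is passed at the start of its owners' half.
- A noisy frontier is passed immediately after its $b$-th leak.

A chain is *finished* when all its links have been passed. Because ownership alternates:

**(P)** In each chain, a round passes at most two links and contains at most $2b$ leaks. It passes no noisy link of a jammed chain.

Define the *truncated run* by modifying the answers in every unfinished chain. Links beyond the frontier are treated as closed, with zero gradient. At the frontier, $\partial\psi/\partial z'$ is set to zero, and $z'$ is ignored when deciding whether the link is open.

**Lemma 1.** *Assume (2) and (3), and let $d$ be sufficiently large. Suppose that, with probability at least $1/2$, a protocol's truncated run ends with $\sum_{j\text{ unfinished}}\epsilon_j\ge\epsilon$. Then, on some instance satisfying Assumption 1, its error is at least $\epsilon/6$ with probability greater than $1/3$.*

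*Proof:* Treat the output as a final query. Call a query *tame* if, in every unfinished chain $j$ with current frontier $f$,
$$\langle\theta_{j,f},y_{j,f}\rangle\le\|y_{j,f}\|/2\qquad\text{and}\qquad\|(z_{j,t},y_{j,t})\|\le\kappa_j\ \text{ for all }t>f.$$
By (L2) and (L3), truncation does not change the answer to a tame query.

Fix a link $(j,f)$, and let $\mathcal S=(\theta_{j,f},(V_{j,t})_{t>f})$. Draw samples in advance for every round, length and client. Condition on all randomness except $\mathcal S$.

Until this link is passed, the truncated run depends on $\mathcal S$ only through the signs $\varsigma$ at the link's leaks. There are at most $b$ such signs. Hence all queries made while $f$ is the frontier belong to a list of at most $2^b(MT+1)$ points that is independent of $\mathcal S$.

For each listed point, Hoeffding's inequality bounds the failure probability of the first tameness condition by $\exp(-m/8)=\exp(-2b)$. The sum over all links and listed points is at most
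$$10T(MT+1)2^b\exp(-2b)\le0.01.$$
The total failure probability of the second condition tends to zero as $d\to\infty$, uniformly over protocols, because $\mathbb E\|V_{j,t}^\top w\|^2\le(m+1)\Theta^2/d$ for fixed $w\in\mathcal W$.

Thus, with probability at least $0.95$, $V$ is regular and every query is tame. The true and truncated runs then coincide. At the output, (L1) shows that the links of an unfinished chain sum to at least
$$1-z_{j,n_j+1}-12n_j\kappa_j\ge1-13n_j\kappa_j=1/2.$$
Every link is owned by at least $M/3$ clients. So with probability at least $0.45$, $V$ is regular and $F(\hat w)\ge\epsilon/6$. Averaging gives a fixed regular $V$ and fixed keys for which this probability is at least $0.45$. ∎

### E. Completion of the proof

For $k\le K$, take one chain of $n=2k$ noisy links, with $q=p/\tau_k$ and $\ell^2=\Theta^2/(8n)$. Conditions (2) and (3) hold with height $c\lambda_k(p)/\sqrt b$. The chain is jammed in every round of length at most $\tau_k$, and at most $k-1$ rounds are longer. By (P), it is never finished.

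Next, take one chain of $n=2K+2$ plain links, with $\ell^2=\Theta^2/(8n)$ and height $c\beta\Theta^2/(K+1)^2$. It is also never finished. Lemma 1 gives
$$\mathcal E(\boldsymbol\tau)\ge\frac{c\lambda_k(p)}{\sqrt b}\quad(k\le K),\qquad\mathcal E(\boldsymbol\tau)\ge\frac{c\beta\Theta^2}{(K+1)^2}.\tag{5}$$
Since $b=O(\ln(MT))$, the lower bound in (1) follows. ∎

## Appendix B: Proof of the Upper Bounds in Theorem 1

We use the notation of Section V. The last inequality in (1) follows from the harmonic sum and $\sum_{k>K+1}\lambda_k^2/k\le\lambda_{K+1}^2/4$.

Since $\Theta^2\Phi^2\le C_0^2\sum_k\lambda_k(\tilde p)^2/k$, it remains to achieve error $C\Theta e$. Assumption 1 gives $\|\nabla F_i\|\le2\beta\Theta$ on $\mathcal W$, which settles the case $e>\beta\Theta$. Otherwise,
$$eN^2\le\beta\Theta\le4eN^2,\qquad a_0^2=Ne^2,\qquad a_L\le2e.\tag{6}$$
No constant $C$ below depends on $H$.

### A. Probes

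Let $G_i=\nabla F_i(w)$. We claim that there are indicators $B_i$ and vectors $\xi_i$ such that $Y_i=G_i+\xi_i$ whenever $B_i=0$, with the following bounds. Writing $\phi=\operatorname{avg}B_i$ and $Q=\operatorname{avg}\|\xi_i\|^2$, conditionally on the past,
$$\mathbb EB_i\le\bar p,\quad\mathbb E\phi^2\le2\bar p^2,\quad\mathbb EQ\le a^2/\bar p,\quad\mathbb E\|\operatorname{avg}\xi_i\|^2\le a^2,\quad\mathbb E[\phi Q]\le a^2.\tag{7}$$

If $\tilde p\le2^{-10}$, let $B_i$ indicate a fault and let $\xi_i$ be the honest mini-batch error. Then (7) follows from independence and $\sigma^2/\tau\le a^2/\tilde p$.

Otherwise, an upload is faulty or has sampling error above $a/3$ with probability at most $p_0+9\cdot2^{10}/C_0^2$. Choose $C_0$ so that this is below $1/2$. By Hoeffding's inequality, for large enough $r_0$, a majority of client $i$'s uploads is within $a/3$ of $G_i$ except with probability $2^{-20}$. Two majorities intersect, so in that case $\|Y_i-G_i\|\le a$. Taking $B_i=\mathbf 1\{\|Y_i-G_i\|>a\}$ and $\xi_i=(1-B_i)(Y_i-G_i)$ gives (7).

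### B. Tracking

Let $R_*=a/\bar p$ and $r_i=\|h_i-G_i\|$. Define the potential
$$\Psi_i=v_i+32r_i^2/R_i,\qquad X=\operatorname{avg}\Psi_i/a.$$

**Lemma 2.** *Suppose $\mathrm{Track}(w,a)$ starts with potential $X_0$, makes $S$ probes, and returns $\hat g$. Then*
$$\mathbb EX_S\le X_0/8+1280,\qquad\mathbb ES^2\le C(1+X_0)^{1/4},\qquad\mathbb E\|\hat g-\nabla F(w)\|^2\le Ca^2(1+X_0).$$

*Proof:* Primes denote values after one probe. There are four cases.

- If $B_i=0$ and $Y_i$ is accepted, then $\Psi_i'\le v_i/2+32\|\xi_i\|^2/R_*$.
- If $B_i=0$ and $Y_i$ is rejected, then $R_i^2\le2r_i^2+2\|\xi_i\|^2$. Hence $\Psi_i'\le2R_i+16r_i^2/R_i\le20r_i^2/R_i+4\|\xi_i\|^2/R_*$.
- If $B_i=1$ and $Y_i$ is rejected, then $\Psi_i'\le2\Psi_i+R_*$.
- If $B_i=1$ and $Y_i$ is accepted, then $r_i'\le r_i+R_i$ and $R_i'\ge R_i/2$. Hence $\Psi_i'\le v_i/2+128r_i^2/R_i+128R_i$.

In every case,
$$\Psi_i'\le\tfrac34\Psi_i+32\|\xi_i\|^2/R_*+128B_i(\Psi_i+R_*).$$
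By (7), $\mathbb EX'\le\frac78X+160$. Thus $\mathbb EX_{16}\le X_0/8+1280$.

From probe 16 onward, the routine continues only when $X>2560$, and then $\mathbb EX'\le\frac{15}{16}X$. Optional stopping gives the first claim. The same contraction gives
$$\Pr\{S>k\}\le C(1+X_0)(15/16)^k,\qquad\mathbb E\sum_{k<S}(1+X_k)\le C(1+X_0).\tag{8}$$
Using $\Pr\{S>k\}\le\Pr\{S>k\}^{1/4}$ and summing proves the second claim.

For the third claim, consider a probe after which the routine stops. Let $\mathcal B$ contain the clients that were rejected or had $B_i=1$. A rejected client has $R_i\le v_i'$, and every client has $R_i\le R_*+2v_i'$. Therefore
$$\frac1M\sum_{i\in\mathcal B}R_i\le\rho:=\phi R_*+5120a.$$
Outside $\mathcal B$, we have $h_i'=G_i+\xi_i$. Inside it, $\|h_i'-G_i\|\le r_i+R_i$. By Cauchy–Schwarz,
$$\|\hat g-\nabla F(w)\|\le\|\operatorname{avg}\xi_i\|+\sqrt{\rho aX}+\rho+\sqrt{\rho Q/R_*}.$$
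The right side is defined for every probe, and (7) bounds its conditional second moment by $Ca^2(1+X)$. Sum over all probes made and apply (8). ∎

### C. Allocation of rounds

For $k\le HN$, (6) gives $\beta\Theta k^{-3/2}\ge H^{-3/2}a_0$. Also, $\min\{a_0,\delta_k\}^2\ge\frac34\sum_{l:K_l<k}a_l^2$. Summing over these $k$ yields
$$\tfrac43H^3\Phi^2\ge\sum_{l=0}^La_l^2\Big(\frac1{K_l+1}-\frac1{HN}\Big).$$
Dividing by $e^2=H^4\Phi^2$ gives $\sum_l4^{-l}N/(K_l+1)\le3/H$. Since $4^{-l}N\ge1$ and $H\ge6$, every $K_l\ge1$. Hence $\sum_l4^{-l}HN/(6K_l)\le1$.

The definition of $\pi_l$ now implies $\pi_l\ge4^{-l}$ and
$$HN\pi_l\le6K_l,\qquad N\pi_l\ge2^{L-l},\qquad\sum_l4^{-l}/\pi_l\le4.\tag{9}$$
The last bound follows by summing $1/\pi_l\le2/\pi_{l-1}+HN/(6K_l)$ with weights $4^{-l}$.

The pools of levels $l,\dots,L$ contain at most $HN\pi_l/6\le K_l$ rounds in total. Thus every pool exists and has the required accuracy. We first analyze Algorithm 1 as if its pools were unlimited.

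### D. Optimization error

Put $\Delta_t^2=\operatorname{avg}\|\nabla F_i(w_t)-\nabla F_i(w_{t-1})\|^2$ for $t\ge2$, and $\Delta_1^2=\operatorname{avg}\|\nabla F_i(w_1)\|^2\le4\beta^2\Theta^2$. Let $D=\sum_tt^2\mathbb E\Delta_t^2$, which is finite. Let $Z_t$ be one plus the potential at the start of level 0 in iteration $t$.

Moving to $w_t$ changes a potential $X$ to at most $2X+\Delta_t^2/a_0^2$. Lemma 2 gives $\mathbb EZ_t\le\frac14\mathbb EZ_{t-1}+C+\mathbb E\Delta_t^2/a_0^2$, with $Z_0=0$. Therefore
$$\sum_tt^2\mathbb EZ_t\le C(N^3+D/a_0^2).\tag{10}$$

Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Let $\mathbb E_t^*$ denote the same expectation when every coin in that iteration says to continue. Since the coins are fresh, any quantity $Y$ determined by levels $0,\dots,l$ satisfies
$$\mathbb E_t[Y\,\mathbf 1\{\text{level }l\text{ is run}\}]=\pi_l\,\mathbb E_t^*Y.$$

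Halving $a$ multiplies $X$ by at most four. By Lemma 2, the starting potential of every level therefore has $\mathbb E_t^*$-mean at most $CZ_t$. Consequently,
$$\mathbb E_t^*\|\hat g_l-\nabla F(w_t)\|^2\le Ca_l^2Z_t.$$
The corrections telescope in expectation, so $\mathbb E_tg_t=\mathbb E_t^*\hat g_L$. Using $\pi_{\max\{l,l'\}}\le2^{-|l-l'|/2}\sqrt{\pi_l\pi_{l'}}$ for the cross terms, and then (9), we obtain
$$\|\mathbb E_tg_t-\nabla F(w_t)\|\le Ce\sqrt{Z_t},\qquad\mathbb E_t\|g_t-\nabla F(w_t)\|^2\le CZ_t\sum_l\frac{a_l^2}{\pi_l}\le Ca_0^2Z_t.\tag{11}$$

The two projections in Algorithm 1 satisfy
$$2\eta t\langle g_t,z_t-w^*\rangle\le\|z_{t-1}-w^*\|^2-\|z_t-w^*\|^2-\|z_t-z_{t-1}\|^2,$$
$$2\eta t\langle g_{t-1},x_t-z_t\rangle\le\|z_t-z_{t-1}\|^2-\|x_t-z_t\|^2.$$
Adding them and applying Young's inequality to $\langle g_t-g_{t-1},x_t-z_t\rangle$ gives
$$\sum_tt\langle g_t,x_t-w^*\rangle\le\frac{\Theta^2}{2\eta}+\frac\eta2\sum_tt^2\|g_t-g_{t-1}\|^2.\tag{12}$$

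Let $A_t=t(t+1)/2$. Convexity and smoothness of each $F_i$ give
$$A_t(F(w_t)-F^*)-A_{t-1}(F(w_{t-1})-F^*)\le t\langle\nabla F(w_t),x_t-w^*\rangle-\frac{A_{t-1}\Delta_t^2}{2\beta}.$$
Sum this inequality, using $A_{t-1}\ge t^2/4$ for $t\ge2$, and apply (10)–(12). The point $x_t$ is determined before the probes of iteration $t$. The bias term is therefore at most a constant times
$$\Theta et\sqrt{Z_t}\le\frac{\Theta^2}{\eta N}+\eta a_0^2t^2Z_t.$$
For a constant $C_1$ independent of $c_0$ and $H$, we get
$$A_N\mathbb E[F(w_N)-F^*]+\frac D{8\beta}\le\frac{\beta\Theta^2}2+C_1\Big(\frac{\Theta^2}\eta+\eta N^4e^2+\eta D\Big).$$
Choose $c_0=1/(64C_1)$. By (6), $C_1\eta D\le D/(16\beta)$, and the other terms on the right total at most $C\Theta eN^2$. Hence $D\le CN^3a_0^2$, and
$$\mathbb E[F(w_N)-F^*]\le C\Theta e,\qquad\sum_tt^2\mathbb EZ_t\le CN^3.\tag{13}$$

### E. The pools suffice

Let $n_{t,l}$ be the number of rounds used by level $l$ in iteration $t$. Lemma 2 and Jensen's inequality give
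$$\mathbb E_tn_{t,l}\le\mathbb E_tn_{t,l}^2\le C_2\pi_lZ_t^{1/4}.$$
For $W=\sum_tZ_t^{1/4}$, Hölder's inequality and (13) give
$$\mathbb EW\le\Big(\sum_tt^2\mathbb EZ_t\Big)^{1/4}\Big(\sum_tt^{-2/3}\Big)^{3/4}\le CN.$$
Thus $C_2W\le HN/24$ except with probability $C/H$.

The martingale sum $\sum_t(n_{t,l}-\mathbb E_tn_{t,l})$ has variance at most $CN\pi_l$. By Chebyshev's inequality and (9), it exceeds $HN\pi_l/24$ with probability at most $C2^{l-L}/H^2$.

Choose $H$ so that these probabilities total at most $1/6$. Outside these events, level $l$ uses at most $HN\pi_l/12$ rounds, so no pool is exceeded. By Markov's inequality and (13), the error is at most $6C\Theta e$ except with a further probability $1/6$. ∎

## Appendix C: Proofs of Theorem 2 and Propositions 1–3

In the lower bounds, we use the notation of Appendix A.

### A. Theorem 2

The stated lengths sum to at most $T$. For large $T$, they satisfy
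$$\sum_k\frac{\lambda_k(\tilde p)^2}k\le\frac{2\tilde p\sigma^2\Theta^2(1+\ln K)^2}T+\frac{\beta^2\Theta^4}{4T}.$$
Theorem 1 gives the upper bound.

For the lower bound, put $\nu=\lceil(\ln T)^3\rceil$ and $J=\lfloor\ln T/(5\ln\nu)\rfloor$. Take $J$ chains of noisy links, indexed by $j=1,\dots,J$, with
$$n_j=\nu^j,\quad\ell_{j,t}^2=\frac{\Theta^2}{8Jn_j},\quad q_j=\frac{bJn_j}{100MT},\quad\epsilon_j^2=\frac{\sigma^2\Theta^2}{720000\,JMT}.$$
Condition (3) holds with equality. Since $n_j\le T^{1/5}$, for large $T$ we also have (2), $q_j\le1$, and $\nu\ge\max\{2,2Jb/(pM)\}$.

Measure progress in chain $j$ by its number of leaks divided by $bn_j$. A finished chain has progress one. Consider a round of length $\tau$, and put $x=J\tau/(100T)$. A jammed chain makes no progress. By (P), any other chain makes conditional expected progress at most
$$\frac{\min\{2b,Mq_j\tau\}}{bn_j}=\min\{2/n_j,x\}.$$

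An unjammed chain satisfies $2/n_j<2Jbx/(pM)\le\nu x$. The first such chain contributes at most $x$. All later chains together contribute at most $x(1+1/\nu+\cdots)\le2x$.

Summing over rounds, the expected number of finished chains is at most $3J/100$. With probability at least $0.94$, at least half the chains are therefore unfinished. Lemma 1 gives error at least $c\sigma\Theta\sqrt{J/(MT)}$, as required. ∎

### B. Proposition 1

Here $\lambda_k\le\lambda_1/\sqrt k$ for $k\le K$, so the upper bound follows from (1). The lower bound $c\beta\Theta^2/K^2$ follows from (5).

For the other term, put $q=p/\tau$ and $\mu=\min\{\beta,\sigma\sqrt q/\Theta\}$. Consider the two one-dimensional instances
$$F_i^\pm(w)=\tfrac\mu2(w\mp\Theta)^2,\qquad g_i^\pm=\mu w\mp\mu\Theta\chi/q,\qquad\chi\sim\mathrm{Bernoulli}(q).$$
Both satisfy Assumption 1. The attack of Appendix A makes $\chi$ symmetric, so the output has the same law in both instances. In one of them, the error is at least $\mu\Theta^2/2$ with probability at least $1/2$. ∎

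### C. Proposition 2

The upper bound follows from (1) with $\lceil T^{1/5}\rceil$ equal rounds.

For the lower bound, put $k=\lceil(bT)^{1/5}\rceil$ and take one chain of $4k+1$ links. Its middle link is noisy, with $q=pk/T$ and $\ell^2=\Theta^2/16$. The others are plain, with $\ell^2=\Theta^2/(64k)$. For large $T$, conditions (2) and (3) allow the height
$$c\min\Big\{\frac{\beta\Theta^2}{k^2},\ \sigma\Theta\sqrt{\frac{pk}{bT}}\Big\}=\Omega((bT)^{-2/5}).$$

Suppose the chain is finished. By (P), the round that passes the middle link is longer than $T/k$, and it has at least $k$ rounds on each side. By monotonicity, all rounds on one side are at least as long. This exceeds the budget. The chain is therefore never finished, and Lemma 1 applies. ∎

### D. Proposition 3

For the upper bound, put $\nu=\lceil T^{1/(4s+1)}\rceil$. For $j=1,\dots,s$, use $\nu^j$ rounds of length $\lfloor T/(s\nu^j)\rfloor$. The rounds in group $j$ have rank at least $\nu^{j-1}$, so they contribute $O(\nu/T)$ to the sum in (1). Ranks beyond $K$ contribute $O(\nu^{-4s})$. The error is $O(T^{-2s/(4s+1)})$.

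For the lower bound, put $\nu=\lceil(bT)^{1/(4s+1)}\rceil$. Take $J=s+1$ chains of noisy links, indexed by $j=0,\dots,s$, with
$$n_j=2\nu^j,\qquad\ell_{j,t}^2=\frac{\Theta^2}{8Jn_j},\qquad q_j=\frac{p\nu^{j+1}}{JT}.$$
For large $T$, we have $q_j\le1$. Conditions (2) and (3) allow a common height of order
$$\min\{\nu^{-2s},\sqrt{\nu/(bT)}\}=\Omega((bT)^{-2s/(4s+1)}).$$

By (P), finishing chain $j$ requires at least $\nu^j$ rounds longer than $T/\nu^{j+1}$. Because the budget is $T$, one of these rounds has length in $(T/\nu^{j+1},T/\nu^j]$. These $s+1$ intervals are disjoint. A protocol with at most $s$ distinct lengths therefore leaves some chain unfinished, and Lemma 1 applies. ∎
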